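# The Price of Single-Policy Realizability in Offline Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline constrained reinforcement learning can be solved with $\widetilde O(\epsilon^{-2})$ samples when the critic class contains the value functions of all candidate policies. Ko, Tewari and Hong ask whether realizability for a single policy can replace this condition. We show that it can, and that the best achievable sample complexity is then $\widetilde\Theta(\epsilon^{-3})$.

The lower bound is not tied to one assumption. Let any continuous, renaming-invariant rule inspect the true model and the data distribution and choose $k$ policies whose density ratios and value functions will be realized. Every learner still needs $\epsilon^{-3}/\mathrm{poly}(k,\log(1/\epsilon))$ samples, even with one constraint, two actions, full coverage and a known data distribution. The matching upper bound realizes and covers one regularized policy and does not use the data distribution.

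## 1 Introduction

In offline constrained reinforcement learning (RL), a learner receives logged transitions and must return a policy that is nearly optimal and nearly feasible. When the state space is large, guarantees rest on realizability: given function classes must contain certain density ratios and value functions.

Ko, Tewari and Hong [1] obtain an $\widetilde O(\epsilon^{-2})$ guarantee for their algorithm PDOCRL. It needs the density ratio of only one policy, but the action-value functions of every policy in its policy class. They show that realizing only the optimal solution leaves spurious saddle points, and they pose single-policy realizability as an open direction.

A difficulty with this question is that there are many single-policy assumptions. One may realize an optimal policy, a soft-optimal policy, or the solution of a program regularized toward the data. One may also add critics for auxiliary rewards, or use several regularization strengths at once. A counterexample to one choice says nothing about the others. We therefore ask:

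> *Is there any way to choose a few policies whose realizability gives the $\epsilon^{-2}$ rate in offline constrained RL? If not, what is the best rate that any choice can give?*

We answer both parts. We describe an assumption by a *selection rule*, which sees the true instance and names the objects to be realized. Theorem 1 shows that no continuous, renaming-invariant rule with polylogarithmically many objects permits an expected error below $n^{-1/3}$ from $n$ samples, up to logarithms. The $n^{-1/2}$ rate requires the number of objects to grow polynomially in $n$. Theorem 2 gives a rule based on one policy that attains $n^{-1/3}$.

The exponent has a simple source. A policy that stays $\epsilon$-optimal must react to model changes of size $\epsilon$, while the data determine the model only to within $n^{-1/2}$. The selected policy is therefore uncertain at scale $1/(\epsilon\sqrt n)$. Its value functions correct the first-order effect of this uncertainty on the constraints. A second-order error $1/(\epsilon^2n)$ remains, and it falls below $\epsilon$ only when $n\ge\epsilon^{-3}$. The main work is to prove that no rule escapes this effect.

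**Table 1.** Dependence of sample complexity on $\epsilon$, up to logarithms.

| Result | Constraints | What is realized | Samples |
|---|---|---|---|
| PDOCRL [1] | Yes | one ratio, and values of all policies in $\Pi$ | $\epsilon^{-2}$ |
| CORAL [5] | No | one solution, and an auxiliary function for every ratio | $\epsilon^{-2}$ |
| PRO-RL [2] | No | one regularized solution | $\epsilon^{-6}$ |
| **Theorem 2** | Yes | one regularized solution and its values | $\epsilon^{-3}$ |
| **Theorem 1** | One | any regular choice of $k$ policies and values | at least $\epsilon^{-3}/\mathrm{poly}(k)$ |

### 1.1 Related work

**Offline constrained RL with function approximation.** The analyses in [9, 10, 1] assume realizability or completeness for a whole class of policies. Theorem 1 shows that a polynomial loss is unavoidable when this is reduced to a few regularly chosen policies.

**Single-policy realizability.** Zhan et al. [2] introduced realizability of a regularized primal-dual solution in unconstrained RL. Chen and Jiang [3] replace regularization by an action gap, and Uehara et al. [4] realize a soft action-value function and a multiplier. Liu, Snyder and Wei [6] obtain an $\epsilon^{-2}$ rate for the regularized objective. We measure error in the original, unregularized problem.

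**Lower bounds.** Hiding structure in a large layer of states is due to Foster et al. [7]; see also [8]. The closest bound is the $\Omega(1/(\epsilon\Delta^2))$ bound of [6], for action gap $\Delta$ under $Q^*$-realizability, completeness and partial coverage. Those constructions target a specified assumption. Ours must defeat a rule that reacts to the construction. Topological obstructions to stable selection also appear in replicable learning [18].

**Borrowed tools.** Our upper bound uses primal and dual regularization as in [14], the occupancy-weighted contraction of [12], and the second-order accuracy of the policy surrogate in [13]. Contraction of the flow operator in a divergence was used for ratio estimation by van der Laan and Kallus [11]. Lemma 7 is a quantitative form of an argument of Flanders [16].

## 2 Preliminaries

**Notations.** We write $Q(s,\pi)=\sum_a\pi(a|s)Q(s,a)$, $[PV](s,a)=\sum_{s'}P(s'|s,a)V(s')$ and $r_\lambda=r_0+\sum_{i\ge1}\lambda_ir_i$. For matrices, $\|\cdot\|$ is the operator norm, $\langle\cdot,\cdot\rangle$ is the trace inner product, and $\sigma_j$ is the $j$-th largest singular value.

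### 2.1 Constrained reinforcement learning

A constrained MDP has finite state and action sets $\mathcal S,\mathcal A$, a start state $s_0$, a discount $\gamma$ and a transition kernel $P$. It also has known rewards $r_0,\dots,r_I$ with values in $[0,1]$ and thresholds $\tau_1,\dots,\tau_I\in[0,1]$, where $I\ge1$.

For a policy $\pi$, possibly history dependent, let $\mu^\pi$ be its normalized discounted occupancy measure, and let $\rho_i(\pi)=\langle\mu^\pi,r_i\rangle$. For stationary $\pi$, the value functions for $r_i$ are $V_i^\pi$ and $Q_i^\pi=r_i+\gamma PV_i^\pi$.

Let $\rho^*$ be the maximum of $\rho_0(\pi)$ subject to $\rho_i(\pi)\ge\tau_i$ for all $i\ge1$. The error of a policy is
$$\mathrm{err}(\pi)=\max\Big\{0,\ \rho^*-\rho_0(\pi),\ \max_{i\ge1}\big(\tau_i-\rho_i(\pi)\big)\Big\}.$$
The problem has *Slater margin* $\varphi>0$ if some policy has $\rho_i\ge\tau_i+\varphi$ for all $i\ge1$.

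### 2.2 Offline dataset and concentrability

The data are $n$ independent transitions $(s,a,s')$, with $(s,a)\sim\mu_D$ and $s'\sim P(\cdot|s,a)$. The density ratio of $\pi$ is $w^\pi=\mu^\pi/\mu_D$, and its concentrability is $\|w^\pi\|_\infty$. An *instance* is a constrained MDP together with $\mu_D$.

## 3 Main results for offline constrained RL

### 3.1 Selection rules

**Definition.** A *$k$-rule* assigns to each instance stationary policies $\pi_1,\dots,\pi_k$ and functions $V_1,\dots,V_k:\mathcal S\to\mathbb R$. It may depend on $n$. A class $\mathcal F$ *realizes* the rule on an instance if it contains the tuple
$$\big(\pi_l,\ w^{\pi_l},\ PV_l\big)_{l=1}^k .$$
The rule is *regular* if, on instances where $\mu_D$ has full support and every policy visits every state with positive probability:

1. its output is continuous in $P$ when the rest of the instance is fixed;
2. it commutes with renaming the states, and with renaming the actions at each state.

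Since rewards are known, realizing $PV_i^\pi$ is the same as realizing $Q_i^\pi$. The functions $V_l$ may also be regularized values, optimal values, or values of auxiliary rewards. A class of tuples gives separate policy, ratio and critic classes of size at most $k|\mathcal F|$, so a lower bound for tuples applies to separate classes too.

Regular rules include soft-optimal policies at any temperatures, with their soft and ordinary values. They also include the solution of [2], whose multiplier is a value function for a modified reward and can be computed from the tuple.

No modulus of continuity is required. Some restriction is needed, however. An unrestricted rule could write a fine rounding of $P$ into the digits of a constant function, which would turn the assumption into model realizability.

### 3.2 A lower bound for every regular rule

**Theorem 1.** There is an absolute constant $c>0$ with the following property. Fix $k\ge1$, $n\ge3$ and a regular $k$-rule. Then there are a finite family of instances, differing only in $P$, and a class $\mathcal F$ such that:

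1. every instance has two actions, one constraint, $\gamma=1/2$, Slater margin $1/5$, and $\|w^\pi\|_\infty\le6$ for every policy $\pi$;
2. $\mathcal F$ realizes the rule on every instance, and $\log|\mathcal F|=O(k^2\log^3(kn))$;
3. for every learner using $n$ transitions, some instance has
$$\mathbb E\,\mathrm{err}(\widehat\pi)\ \ge\ \frac{c}{(k\log(kn))^{7}}\;n^{-1/3}.$$

The learner may know $\mu_D$ and the family, use unlimited computation, and output a randomized history-dependent policy.

In particular, a guarantee of order $\widetilde O(\sqrt{\log(|\mathcal F|/\delta)/n})$, which is the form proved for PDOCRL, requires $k\ge n^{1/48-o(1)}$. An exactly optimal policy is not a continuous function of $P$, but Appendix A.5 extends the bound to that assumption as well.

The proof, in Appendix A, has three steps.

- Two decision layers interact through a hidden layer. Kakutani's theorem produces an interaction that is invisible to exactly those objects that the rule selects in response to it.
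- An accurate learner must then make the correlation matrix of its two decisions nearly vanish outside a low-dimensional subspace. One subspace must serve all statistically close inst- ances.
- These subspaces must move as the optimal policy changes. Interpolation by matrix geometric means, followed by a volume argument, shows that they cannot move slowly enough.

The constraint is what makes these instances hard. If the rule includes the unconstrained optimal value function, then the corresponding $Q^*$ is constant on the hidden layer. Merging that layer preserves $Q^*$ [19], and the unconstrained problem becomes tabular with $O(k\log(kn))$ states.

### 3.3 A single-policy rule that attains the bound

Fix $\alpha\in(0,1]$. For a function $Q$, define
$$V_Q(s)=\alpha\log\Big(\frac1{|\mathcal A|}\sum_ae^{Q(s,a)/\alpha}\Big),\qquad \pi_Q(a|s)\propto e^{Q(s,a)/\alpha}.$$
Let $Q_\lambda$ be the unique solution of $Q=r_\lambda+\gamma PV_Q$, and set
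$$\lambda^\circ=\arg\min_{\lambda\ge0}\Psi(\lambda),\qquad \Psi(\lambda)=(1-\gamma)V_{Q_\lambda}(s_0)-\langle\lambda,\tau\rangle+\tfrac\alpha2\|\lambda\|_2^2 .$$
Write $Q^\circ=Q_{\lambda^\circ}$, $\pi^\circ=\pi_{Q^\circ}$ and $w^\circ=w^{\pi^\circ}$.

**Assumption 1 (Single-policy realizability).** The ratio $w^\circ$ exists and is at most a known $C$. A finite class $\mathcal F$ contains
$$\theta^\circ=\big(w^\circ,\lambda^\circ,Q^\circ,Q_0^{\pi^\circ},\dots,Q_I^{\pi^\circ}\big).$$

This assumption comes from a regular $(2I+2)$-rule. The rule selects only the policy $\pi^\circ$, together with $V_{Q^\circ}$, the functions $V_i^{\pi^\circ}$ and the constants $\lambda_i^\circ$. It is continuous because $\Psi$ is strongly convex in $\lambda$ and continuous in $(P,\lambda)$.

Put
$$H=\frac1{1-\gamma},\quad B=\frac{1+\log|\mathcal A|}{\varphi},\quad \bar b=9C(1+B)^2H^2,\quad \varepsilon_n^2=\frac{\log(28I|\mathcal F|^2/\delta)}n .$$
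We discard every candidate $\theta=(w,\lambda,Q,Q_0,\dots,Q_I)$ that violates one of
$$0\le w\le C,\quad \lambda\ge0,\quad\|\lambda\|_1\le B,\quad 0\le Q\le(1+B)H,\quad 0\le Q_i\le H.$$
For the remaining candidates, define two statistics of a transition:
$$\delta_\theta=r_\lambda(s,a)+\gamma V_Q(s')-Q(s,a),$$
$$g_{\theta,\phi}=(1-\gamma)\phi(s_0,\pi_Q)+w(s,a)\big(\gamma\phi(s',\pi_Q)-\phi(s,a)\big).$$
Let $\mathbb E_n$ denote the sample mean. A statistic $g$ *passes* if $|\mathbb E_ng|\le2\varepsilon_n\sqrt{\mathbb E_ng^2}+4\bar b\varepsilon_n^2$.

**Algorithm 1.** Keep $\theta$ if the following hold for every candidate $\theta'$, where $\psi=(w-w')/(w+w')$ and $0/0=0$.

1. *Flow tests.* The statistic $g_{\theta,\phi}$ passes for each $\phi\in\{2\psi-\psi^2,\ Q-Q',\ Q_0',\dots,Q_I'\}$.
2. *Bellman tests.* The statistics $(w-w')\delta_\theta$ and $w'(Q-Q')\delta_\theta$ pass.
3. *Multiplier test.* For each $i\ge1$, some $y_i$ satisfies $|y_i-\mathbb E_n[wr_i]|\le C\varepsilon_n$ and $\alpha\lambda_i=(\tau_i-y_i)_+$.

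Return $\widehat\pi=\pi_Q$ for a kept candidate maximizing $\mathbb E_n[wr_0]$. If none is kept, return any policy.

**Theorem 2.** Suppose the problem has Slater margin $\varphi$ and Assumption 1 holds. With probability at least $1-\delta$,
$$\mathrm{err}(\widehat\pi)\le\mathrm{poly}(C,H,B,I)\Big(\alpha+\frac{\varepsilon_n^2}{\alpha^2}\Big).$$

Taking $\alpha=n^{-1/3}$ and $\delta=1/n$ gives expected error $\widetilde O(n^{-1/3})$, which matches Theorem 1. The proof is in Appendix B.

## 4 Conclusion

Single-policy realizability suffices for offline constrained RL, and the optimal sample exponent over all regular forms of the assumption is $3$. This rules out retaining the rate of PDOCRL under any such relaxation, whatever the algorithm.

Two limitations concern the upper bound. Algorithm 1 enumerates its class, and we do not know whether its rate can be attained with the oracles of [1]. It also needs coverage of the selected near-optimal policy, as in the main results of [2, 4], rather than of an exactly optimal policy.

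## References

[1] S. Ko, A. Tewari, K. Hong. Offline constrained reinforcement learning under partial data coverage. arXiv:2505.17506.

[2] W. Zhan, B. Huang, A. Huang, N. Jiang, J. D. Lee. Offline reinforcement learning with realizability and single-policy concentrability. COLT, 2022.

[3] J. Chen, N. Jiang. Offline reinforcement learning under value and density-ratio realizability: the power of gaps. UAI, 2022.

[4] M. Uehara, N. Kallus, J. D. Lee, W. Sun. Offline minimax soft-Q-learning under realizability and partial coverage. NeurIPS, 2023.

[5] P. Rashidinejad, H. Zhu, K. Yang, S. Russell, J. Jiao. Optimal conservative offline RL with general function approximation via augmented Lagrangian. ICLR, 2023.

[6] H. Liu, B. Snyder, C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107.

[7] D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. COLT, 2022.

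[8] Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: role of state aggregation and trajectory data. COLT, 2024.

[9] H. Le, C. Voloshin, Y. Yue. Batch policy learning under constraints. ICML, 2019.

[10] K. Hong, Y. Li, A. Tewari. A primal-dual-critic algorithm for offline constrained reinforcement learning. AISTATS, 2024.

[11] L. van der Laan, N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.

[12] J. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. IEEE Trans. Automatic Control, 1997.

[13] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

[14] D. Ding, C.-Y. Wei, K. Zhang, A. Ribeiro. Last-iterate convergent policy gradient primal-dual methods for constrained MDPs. NeurIPS, 2023.

[15] M. Geist, B. Scherrer, O. Pietquin. A theory of regularized Markov decision processes. ICML, 2019.

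[16] H. Flanders. On spaces of linear transformations with bounded rank. J. London Math. Soc., 1962.

[17] F. Kubo, T. Ando. Means of positive linear operators. Math. Ann., 1980.

[18] Z. Chase, S. Moran, A. Yehudayoff. Stability and replicability in learning. FOCS, 2023.

[19] L. Li, T. Walsh, M. Littman. Towards a unified theory of state abstraction for MDPs. ISAIM, 2006.

## A Proof of Theorem 1

### A.1 The instances

Let $c_1\in(0,1)$ be a small absolute constant, chosen at the end. Put
$$\Lambda=\log(kn),\quad N=\lceil32k\Lambda\rceil,\quad \epsilon=c_1N^{-7}n^{-1/3},\quad \beta=2^{16}N^2\epsilon,$$
$$m=\lceil4n^2/\epsilon\rceil,\quad L=\lceil n^{1/6}\rceil,\quad h=2/L .$$
For small $c_1$ we have $\beta\le1/2$.

Coordinates are indexed by $0,\dots,N-1$. Let $\mathcal T=\{1\}\times[-1,1]^{N-1}$, and let $\mathcal T_h$ be its grid of spacing $h$. Two grid points are *neighbors* if their $\ell_\infty$ distance is at most $h$.

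The actions are $\pm1$. Set $\chi_0(a)=1$ and $\chi_i(a)=a$ for $i\ge1$. The states form six groups:
$$\{s_0\},\quad\{u_i\}_{i<N},\quad\mathcal X=[m]\times[2N],\quad\{u_j'\}_{j<N},\quad\{\top\},\quad\{\bot\}.$$
The distribution $\mu_D$ gives mass $1/6$ to each group and is uniform over its state-action pairs.

The hidden layer $\mathcal X$ consists of $m$ blocks of size $2N$. A *labeling* $\omega$ assigns types $\xi_x\in\{\pm e_0,\dots,\pm e_{N-1}\}$ to the hidden states, bijectively within each block.

Given $t\in\mathcal T$, symmetric matrices $A,R$ of norm at most one, and $\omega$, define $\mathcal M_{t,A,R,\omega}$ by
$$P(u_i|s_0,a)=\frac1N,\qquad P(\top|u_i,a)=P(\top|u_i',a)=\frac{1+\beta t_i\chi_i(a)}4,$$
$$P(x|u_i,a)=\frac{1+\frac12\chi_i(a)(A\xi_x)_i}{2|\mathcal X|},\qquad P(u_j'|x,a)=\frac{1+\frac12(AR\xi_x)_j}{2N}.$$
All remaining probability goes to $\bot$. Since the types sum to zero, each $u_i$ enters $\mathcal X$ with probability $1/2$. The *base instance* $\mathcal M_t$ has $A=0$.

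Let $b(s_0,a)=a$ and $b(u_j',a)=\chi_j(a)$, with $b=0$ elsewhere. Take $\gamma=1/2$, $\tau_1=1/2$, and
$$r_1=\frac{1+b}2,\qquad r_0=\frac{1-b+\mathbf 1\{s=\top\}}2 .$$
Let $\mathsf B(\pi)$ and $\mathsf G(\pi)$ be the expected discounted sums of $b$ and $\mathbf 1\{s=\top\}$. Then
$$\rho_1=\tfrac12+\tfrac14\mathsf B,\qquad \rho_0=\tfrac12+\tfrac14(\mathsf G-\mathsf B).$$

The states $u_j'$ contribute at most $3/64$ to $|\mathsf B|$. Playing $+1$ at $s_0$ therefore gives Slater margin at least $1/5$. Randomizing at $s_0$ can make $\mathsf B=0$ without changing $\mathsf G$, so $\rho^*=\frac12+\frac14\mathsf G^*$, where $\mathsf G^*=\max_\pi\mathsf G(\pi)$. It follows that
$$|\mathsf B(\pi)|\le4\,\mathrm{err}(\pi),\qquad \mathsf G^*-\mathsf G(\pi)\le8\,\mathrm{err}(\pi).\tag{1}$$

Every policy visits every state with positive probability. Its density ratio on the six groups is at most $6,3,9/8,1,3,3$, respectively. This proves item 1.

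### A.2 Hiding the interaction from the rule

**Lemma 3.** For every $t\in\mathcal T$ and symmetric matrix $Y$, there are $A,R$ such that the rule's tuple on $\mathcal M_{t,A,R,\omega}$ does not depend on $\omega$, and
$$\sigma_{8k+1}(Y)\le4\langle Y,ARA\rangle .$$

*Proof.* Fix one labeling. Let $\mathcal K$ be the compact convex set of symmetric pairs $(A,R)$ with
$$0\preceq A\preceq\mathrm{Id},\qquad \mathrm{tr}(\mathrm{Id}-A)\le2k,\qquad\|R\|\le1.$$
Apply the rule to $\mathcal M_{t,A,R,\omega}$, and define vectors $p_l,q_l\in\mathbb R^N$ by
$$p_{l,i}=\sum_a\pi_l(a|u_i)\chi_i(a),\qquad q_{l,j}=V_l(u_j')-V_l(\bot).$$
They are continuous in $(A,R)$.

Map $(A,R)$ to the set of $(A',R')\in\mathcal K$ such that $A'p_l=A'q_l=0$ for all $l$ and $R'$ maximizes $\langle AYA,R'\rangle$. This set is convex. It is nonempty, since $A'$ can be the projection onto the orthogonal complement of the $2k$ vectors. The correspondence has a closed graph, so Kakutani's theorem gives a fixed point $(A,R)$.

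At this point, the occupancy of $x\in\mathcal X$ under $\pi_l$ is proportional to $1+\langle Ap_l,\xi_x\rangle/(2N)=1$. The two actions at $x$ are interchangeable, so regularity makes $\pi_l(\cdot|x)$ uniform. Also, $[PV_l](x,a)$ depends on $x$ only through $\langle Aq_l,R\xi_x\rangle=0$. Thus every component of the tuple is constant on $\mathcal X$. Changing $\omega$ only renames states of $\mathcal X$, so it leaves the tuple unchanged.

Finally, the choice of $R$ gives $\langle Y,ARA\rangle\ge\|AYA\|$. Let $O$ project onto the eigenvectors of $A$ with eigenvalue at least $1/2$. Its range has codimension at most $4k$, so $Y-OYO$ has rank at most $8k$. Hence $\sigma_{8k+1}(Y)\le\|OYO\|\le4\|AYA\|$. ∎

Let $\mathcal Y$ be the set of symmetric matrices with entries in $\epsilon\mathbb Z\cap[-1,1]$. Our family consists of the base instances for $t\in\mathcal T_h$, and the instances from Lemma 3 for all $t\in\mathcal T_h$, $Y\in\mathcal Y$ and $\omega$.

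Let $\mathcal F$ be the set of their tuples. Then $|\mathcal F|\le|\mathcal T_h|(1+|\mathcal Y|)$, so $\log|\mathcal F|=O(N^2\Lambda)$. This proves item 2.

### A.3 Consequences of accurate learning

Suppose that a learner has expected error at most $\epsilon$ on every instance of the family. For a policy $\pi$, let $Z(\pi)$ be the symmetrization of the matrix
$$\mathbb E^\pi\big[\chi_i(a_1)\chi_j(a_3)\mid s_1=u_i,\ s_3=u_j'\big],$$
computed in a base instance. Let $\mathsf B_0(\pi)$ be the value of $\mathsf B(\pi)$ there. Neither quantity depends on $t$.

Write $\mathbb E_t$ for expectation over the learner and data drawn from $\mathcal M_t$, and put $Z_t=\mathbb E_tZ(\widehat\pi)$.

**Lemma 4.** For small enough $c_1$, every $t\in\mathcal T_h$ satisfies:

(a) $|(Z_t)_{ij}-t_it_j|\le1/32$ whenever $|t_i|=|t_j|=1$;

(b) every $Z$ in the convex hull of $\{Z_{t'}:t'\text{ is a neighbor of }t\}$ has $\sigma_{8k+1}(Z)\le13000N^3\epsilon$.

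*Proof of (a).* In $\mathcal M_t$, the probabilities of reaching the decision states do not depend on the policy. Thus $\mathsf G^*-\mathsf G$ is a sum of nonnegative losses over those states.

When $|t_i|=1$, call an action with $\chi_i(a)\ne t_i$ at $u_i$ or $u_i'$ a mistake. A mistake lowers the probability of entering $\top$ by $\beta/2$, with discount at least $1/16$.

The event $\{s_1=u_i,s_3=u_j'\}$ has probability $1/(4N^2)$. Given this event, the probability of a mistake at either state is therefore at most $128N^2(\mathsf G^*-\mathsf G)/\beta$. By (1),
$$|Z(\pi)_{ij}-t_it_j|\le2^{11}N^2\,\mathrm{err}(\pi)/\beta .$$
Taking expectations proves (a).

*Proof of (b).* Fix $Y\in\mathcal Y$ and its pair $(A,R)$ at $t$. Draw $\omega$ uniformly, and define
$$F(\pi)=\mathsf B_0(\pi)+\frac{\langle Z(\pi),ARA\rangle}{128N^3}.$$
Note that $|F|\le2$.

*Averaging over labels.* A path through $u_i,x,u_j'$ has likelihood ratio
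$$\big(1+\tfrac12\chi_i(a_1)(A\xi_x)_i\big)\big(1+\tfrac12(AR\xi_x)_j\big)$$
relative to the base instance. A uniform type has mean zero and covariance $\mathrm{Id}/N$, so this ratio has mean $1+\chi_i(a_1)(ARA)_{ij}/(4N)$. Summing over paths, with discount $1/8$, gives $\mathbb E_\omega\mathsf B(\pi)=F(\pi)$ for every fixed policy.

Each block contributes at most $1/m$ to $|\mathsf B|$. The data touch at most $n$ blocks, and the labels of the other blocks remain uniform given the data and the learner's randomness. So the conditional mean of $\mathsf B(\widehat\pi)$ is within $2n/m$ of $F(\widehat\pi)$. By (1) and Jensen's inequality,
$$\mathbb E|F(\widehat\pi)|\le4\epsilon+2n/m .$$

*Passing to the base instance.* The likelihood of one transition is affine in the type of at most one hidden state. On datasets in which no block appears twice, the likelihood averaged over $\omega$ therefore equals the base likelihood. Under either law, a block is repeated with probability at most $n^2/(2m)$.

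It follows that $\mathbb E_t|F(\widehat\pi)|\le5\epsilon$. Also $\mathbb E_t|\mathsf B_0(\widehat\pi)|\le4\epsilon$ by (1). Hence
$$\mathbb E_t|\langle Z(\widehat\pi),ARA\rangle|\le1152N^3\epsilon.\tag{2}$$

*Passing to a neighbor.* Let $t'$ be a neighbor of $t$. The log likelihood ratio of one transition under $\mathcal M_{t'}$ against $\mathcal M_t$ is at most $\kappa=2\beta h$ in absolute value. By Hoeffding's lemma, its mean under $\mathcal M_{t'}$ is at most $\kappa^2/2$.

For small $c_1$,
$$n\kappa^2\le2^{36}c_1^2N^{-10}\le\frac1{8\log(1/\epsilon)}\le 1.$$
By Hoeffding's inequality, the likelihood ratio of the whole dataset exceeds $e$ with $\mathcal M_{t'}$-probability at most $\epsilon$. Since $|\langle Z(\pi),ARA\rangle|\le N^2$, (2) gives
$$|\langle Z_{t'},ARA\rangle|\le1152eN^3\epsilon+N^2\epsilon\le3200N^3\epsilon .$$

This bound holds for every $Y$ and extends to the convex hull. Given $Z$ in the hull, choose $Y\in\mathcal Y$ within $\epsilon$ of it entrywise. Lemma 3 yields
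$$\sigma_{8k+1}(Z)\le N\epsilon+4\langle Y,ARA\rangle\le N\epsilon+4N^2\epsilon+12800N^3\epsilon\le13000N^3\epsilon.\qquad∎$$

### A.4 The contradiction

Set $d=8k$ and $\eta=10^7k^2N^3\epsilon$, which is at most $1/2$ for small $c_1$. By Lemma 4 and Lemma 7, the matrices $Z_t$ satisfy the hypotheses of Lemma 8. (Both matrix lemmas are in Appendix C.) Therefore
$$1\le27\,LN\log(N/\eta)\sqrt\eta\,(N/\eta)^{d/N}.\tag{3}$$

We have $\log(N/\eta)\le O(\Lambda)+\log(1/c_1)$ and $d/N\le1/(4\Lambda)$, so $(N/\eta)^{d/N}=O(c_1^{-1/4})$. Moreover $L\le2n^{1/6}$, $k\Lambda\le N$ and $\sqrt\eta=O(\sqrt{c_1}\,kN^{-2}n^{-1/6})$.

The right side of (3) is thus $O(c_1^{1/4}\log(e/c_1))$, with an absolute implied constant. This is less than one for small $c_1$. The contradiction shows that every learner has expected error above $\epsilon$ on some instance, which proves item 3. ∎

### A.5 Exactly optimal policies

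The same bound holds under the assumption that $\mathcal F$ contains some optimal policy together with its ratio and action-value functions.

Apply Lemma 3 to the rule $(\pi^\circ,V_0^{\pi^\circ},V_1^{\pi^\circ})$ along a sequence $\alpha\to0$. Pass to a subsequence on which $(A,R,\pi^\circ)$ converges. Constancy on $\mathcal X$ and the inequality of Lemma 3 survive the limit. The limiting policy is optimal, by Lemma 5 below and the continuity of $\rho^*=\frac12+\frac14\mathsf G^*$. On base instances, choose any optimal policy. The rest of the proof is unchanged.

## B Proof of Theorem 2

Throughout, $\lesssim$ hides factors polynomial in $C,H,B,I$. We write $\varepsilon=\varepsilon_n$ and assume $\varepsilon\le1$, since otherwise the theorem is trivial.

### B.1 The selected policy

**Lemma 5.** We have $\alpha\lambda_i^\circ=(\tau_i-\rho_i(\pi^\circ))_+$, $\|\lambda^\circ\|_1\le B$ and $\mathrm{err}(\pi^\circ)\le\alpha B$.

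*Proof.* Let $\Omega(\pi)\in[0,\log|\mathcal A|]$ be the KL divergence from $\pi(\cdot|s)$ to the uniform distribution, averaged over the occupancy of $\pi$. The regularized Bellman equation [15] gives
$$(1-\gamma)V_{Q_\lambda}(s_0)=\max_\pi\Big\{\rho_0(\pi)+\sum_{i\ge1}\lambda_i\rho_i(\pi)-\alpha\Omega(\pi)\Big\},$$
with maximizer $\pi_{Q_\lambda}$. The derivative in $\lambda_i$ is thus $\rho_i(\pi_{Q_\lambda})$. The optimality conditions for $\Psi$ give the first claim.

Evaluating the maximum at a Slater policy gives
$$\varphi\|\lambda^\circ\|_1-\alpha\log|\mathcal A|\le\Psi(\lambda^\circ)\le\Psi(0)\le1.$$
This proves the second claim, and so each violation is at most $\alpha B$.

The first claim also implies $\sum_i\lambda_i^\circ(\rho_i(\pi^\circ)-\tau_i)\le0$. Comparing $\pi^\circ$ with an optimal feasible policy then gives $\rho_0(\pi^\circ)\ge\rho^*-\alpha\log|\mathcal A|\ge\rho^*-\alpha B$. ∎

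In particular $0\le Q^\circ\le(1+B)H$, and $\theta^\circ$ is not discarded.

### B.2 Concentration and a distance between measures

All tested statistics are bounded by $\bar b$. Apply Bernstein's inequality to each statistic $g$ and to $g^2$, and Hoeffding's inequality to each $wr_i$. With probability at least $1-\delta$, all of the following hold:
$$|\mathbb E_ng-\mathbb Eg|\le\varepsilon\sqrt{2\mathbb Eg^2}+\bar b\varepsilon^2,\qquad \big|\sqrt{\mathbb E_ng^2}-\sqrt{\mathbb Eg^2}\big|\le2\bar b\varepsilon,\qquad|(\mathbb E_n-\mathbb E)[wr_i]|\le C\varepsilon.$$
We work on this event. The statistics of $\theta^\circ$ have mean zero, so they pass, and Lemma 5 gives its multiplier test. Hence $\theta^\circ$ is kept. Every passing statistic satisfies
$$|\mathbb Eg|\lesssim\varepsilon\sqrt{\mathbb Eg^2}+\varepsilon^2.\tag{4}$$

For finite nonnegative measures, we use the Le Cam distance
$$\mathsf D(p,q)^2=\sum\frac{(p-q)^2}{p+q}=\max_\phi\big\{2\langle p-q,\phi\rangle-\langle p+q,\phi^2\rangle\big\}.\tag{5}$$
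It is a metric, because $(a-b)^2/(a+b)=2\int_0^\infty(ae^{-az}-be^{-bz})^2dz$. For probability measures, $\mathsf D^2\le2\sum(\sqrt p-\sqrt q)^2\le2\,\mathrm{KL}$. The pointwise inequality $p\le3q+(p-q)^2/(p+q)$ gives
$$\langle p,\phi^2\rangle\le3\langle q,\phi^2\rangle+\|\phi\|_\infty^2\,\mathsf D(p,q)^2.\tag{6}$$

### B.3 Analysis of a kept candidate

Fix a kept $\theta$. We use its tests against $\theta'=\theta^\circ$. Define
$$\pi=\pi_Q,\qquad \mu=w\mu_D,\qquad \nu=(1-\gamma)\mathbf 1_{s_0}+\gamma P^\top\mu,\qquad \bar\mu(s,a)=\nu(s)\pi(a|s).$$
The corresponding objects for $\theta^\circ$ satisfy $\bar\mu^\circ=\mu^\circ=\mu^{\pi^\circ}$.

We have $\mathbb Eg_{\theta,\phi}=\langle\bar\mu-\mu,\phi\rangle$ and $\mathbb Eg_{\theta,\phi}^2\le3C\langle\mu+\bar\mu,\phi^2\rangle$. By (4), each tested $\phi$ satisfies
$$|\langle\bar\mu-\mu,\phi\rangle|\lesssim\varepsilon\sqrt{\langle\mu+\bar\mu,\phi^2\rangle}+\varepsilon^2.\tag{7}$$

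Put $\xi=\lambda-\lambda^\circ$ and
$$\kappa^2=\langle\nu^\circ,\mathrm{KL}(\pi^\circ\|\pi)\rangle+\|\xi\|_2^2,\qquad x=\mathsf D(\mu,\mu^\circ),\qquad\bar x=\mathsf D(\bar\mu,\mu^\circ).$$

**Lemma 6.** We have $\kappa+x\lesssim\varepsilon/\alpha$.

*Proof. Occupancy error.* By (5) and Jensen's inequality, $\mathsf D(\nu,\nu^\circ)^2\le\gamma x^2$. The triangle inequality through the measure $\nu^\circ(s)\pi(a|s)$ then gives
$$\bar x\le\sqrt\gamma\,x+\sqrt2\,\kappa.\tag{8}$$

The function $\psi=(w-w^\circ)/(w+w^\circ)$ attains the maximum in (5) for $(\mu,\mu^\circ)$. Therefore
$$x^2\le\bar x^2+|\langle\bar\mu-\mu,2\psi-\psi^2\rangle|.$$
We have $\langle\mu+\mu^\circ,\psi^2\rangle=x^2$, and (6) gives $\langle\bar\mu,\psi^2\rangle\le3x^2+\bar x^2$. By (7), $x^2-\bar x^2\lesssim\varepsilon(x+\bar x)+\varepsilon^2$, and hence $x-\bar x\lesssim\varepsilon$. Combining this with (8),
$$x+\bar x\lesssim\kappa+\varepsilon.\tag{9}$$

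*Critic error.* Let $f=Q-Q^\circ$ and $v=V_Q-V_{Q^\circ}$. Then
$$f-v=\alpha\log(\pi/\pi^\circ),\qquad \mathbb E[\delta_\theta\mid s,a]=\sum_i\xi_ir_i+\gamma Pv-f.\tag{10}$$
Write $\|\cdot\|_p$ for the $L_2(p)$ norm.

The first identity gives $v=f(\cdot,\pi^\circ)+\alpha\mathrm{KL}(\pi^\circ\|\pi)$. Since $0\le\alpha\mathrm{KL}(\pi^\circ\|\pi)\le2\|f\|_\infty$, we obtain $\|v\|_{\nu^\circ}-\|f\|_{\mu^\circ}\lesssim\kappa$. Also $\gamma\|Pv\|_{\mu^\circ}\le\sqrt\gamma\|v\|_{\nu^\circ}$, because $\gamma P^\top\mu^\circ\le\nu^\circ$.

Apply (4) to $w^\circ f\delta_\theta$, and use (10) and Cauchy–Schwarz. This gives
$$(1-\sqrt\gamma)\|f\|_{\mu^\circ}^2\lesssim(\kappa+\varepsilon)\|f\|_{\mu^\circ}+\varepsilon^2,$$
so $\|f\|_{\mu^\circ}\lesssim\kappa+\varepsilon$. By (6) and (9),
$$\|f\|_{\mu+\bar\mu}\lesssim\kappa+\varepsilon.\tag{11}$$

*Policy error.* Expanding with (10) gives the identity
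$$\begin{aligned}\mathbb E[(w-w^\circ)\delta_\theta]={}&\sum_i\xi_i\langle\mu-\mu^\circ,r_i\rangle+\langle\bar\mu-\mu,f\rangle\\&-\alpha\langle\nu,\mathrm{KL}(\pi\|\pi^\circ)\rangle-\alpha\langle\nu^\circ,\mathrm{KL}(\pi^\circ\|\pi)\rangle.\end{aligned}$$
The multiplier test, Lemma 5 and the inequality $(a_+-b_+)(a-b)\ge(a_+-b_+)^2$ imply
$$\xi_i\langle\mu-\mu^\circ,r_i\rangle\le-\alpha\xi_i^2+2C\varepsilon|\xi_i|.$$
Consequently
$$\alpha\kappa^2\le|\mathbb E[(w-w^\circ)\delta_\theta]|+|\langle\bar\mu-\mu,f\rangle|+2C\varepsilon\|\xi\|_1 .$$

Since $\mathbb E(w-w^\circ)^2\le2Cx^2$, the bounds (4), (7), (9) and (11) give $\alpha\kappa^2\lesssim\varepsilon\kappa+\varepsilon^2$. Thus $\kappa\lesssim\varepsilon/\alpha$, and (9) finishes the proof. ∎

### B.4 The value error is of second order

Fix $i\in\{0,\dots,I\}$. Put $q=Q_i^{\pi^\circ}$ and $\mathsf a(s)=q(s,\pi)-q(s,\pi^\circ)$, and let $\nu^\pi$ be the true state occupancy of $\pi$. Substituting $r_i=q-\gamma P[q(\cdot,\pi^\circ)]$ gives
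$$\langle\mu,r_i\rangle=\rho_i(\pi^\circ)+\langle\nu,\mathsf a\rangle+\langle\mu-\bar\mu,q\rangle,\qquad \rho_i(\pi)=\rho_i(\pi^\circ)+\langle\nu^\pi,\mathsf a\rangle .$$
The flow test for $q$ gives $|\langle\mu-\bar\mu,q\rangle|\lesssim\varepsilon$.

The derivation of (8) also applies with $\mu^\pi$ in place of $\mu$, where its two distances coincide. It gives $\mathsf D(\nu^\pi,\nu^\circ)\lesssim\kappa$. By Lemma 6, both $\nu$ and $\nu^\pi$ are therefore at distance $\lesssim\varepsilon/\alpha$ from $\nu^\circ$.

Pinsker's inequality gives $\langle\nu^\circ,\mathsf a^2\rangle\le H^2\kappa^2$. By Cauchy–Schwarz and (6),
$$|\langle\nu-\nu^\pi,\mathsf a\rangle|\le\mathsf D(\nu,\nu^\pi)\sqrt{\langle\nu+\nu^\pi,\mathsf a^2\rangle}\lesssim\varepsilon^2/\alpha^2 .$$
Thus every kept candidate has $|\rho_i(\pi)-\langle\mu,r_i\rangle|\lesssim\varepsilon+\varepsilon^2/\alpha^2$.

The multiplier test gives $\langle\mu,r_i\rangle\ge\tau_i-\alpha B-2C\varepsilon$ for $i\ge1$. Since $\theta^\circ$ is kept, the returned candidate also has $\langle\mu,r_0\rangle\ge\rho_0(\pi^\circ)-2C\varepsilon$. Lemma 5 and the inequality $\varepsilon\le\alpha+\varepsilon^2/\alpha^2$ complete the proof. ∎

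## C Properties of nearly low-rank matrices

**Lemma 7.** Let $1\le d<N$. Let $\mathcal Z$ be a compact convex set of symmetric $N\times N$ matrices, all with $\sigma_{d+1}\le\zeta$. Then there is a subspace $E$ of dimension at most $d$ such that
$$|y^\top Zy|\le11d^2\zeta\|y\|_2^2\qquad\text{for all }y\perp E,\ Z\in\mathcal Z.$$

*Proof.* Put $\Delta_j=\max_{Z\in\mathcal Z}\sigma_1(Z)\cdots\sigma_j(Z)$, with $\Delta_0=1$. Choose the largest $j\le d$ with $\Delta_j>0$. Then $\Delta_{j+1}\le\zeta\Delta_j$.

Let $Z_0$ attain $\Delta_j$. Let the columns of $U$ be orthonormal eigenvectors for its $j$ eigenvalues of largest magnitude, and let $E$ be their span.

Fix a unit vector $y\perp E$ and $Z\in\mathcal Z$, and put $Z_s=Z_0+s(Z-Z_0)$. The polynomials
$$f(s)=\det(U^\top Z_sU),\qquad F(s)=\det\big([U,y]^\top Z_s[U,y]\big)$$
have degrees at most $d$ and $d+1$. On $[0,1]$ they are bounded in absolute value by $\Delta_j$ and $\zeta\Delta_j$, respectively.

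Since $U^\top Z_0y=0$, we have $F(s)=f(s)\,y^\top Z_sy+O(s^2)$. Hence
$$F'(0)=f'(0)\,y^\top Z_0y+f(0)\,y^\top(Z-Z_0)y,$$
where $|f(0)|=\Delta_j$ and $|y^\top Z_0y|\le\zeta$.

The Markov brothers' inequality states that a polynomial $g$ of degree $p$ has $|g'(0)|\le2p^2\max_{[0,1]}|g|$. Applying it to $f$ and $F$ gives
$$|y^\top Zy|\le\big(1+2d^2+2(d+1)^2\big)\zeta\le11d^2\zeta.\qquad∎$$

**Lemma 8.** Let $N\ge2$, $0<\eta\le1/2$ and $h=2/L$. For each $t\in\mathcal T_h$, let $Z_t$ be symmetric with entries in $[-1,1]$. Suppose that for every grid point $t$:

(a) $|(Z_t)_{ij}-t_it_j|\le1/32$ whenever $|t_i|=|t_j|=1$;

(b) there is a subspace $E_t$ of dimension at most $d$ such that $|y^\top Z_{t'}y|\le\eta\|y\|_2^2$ for all $y\perp E_t$ and all neighbors $t'$ of $t$.

Then (3) holds.

*Proof. Dominating matrices.* Put $\Gamma=(N/\eta)^2$. Let $M_t$ equal $2\eta\Gamma$ times the identity on $E_t$, and $2\eta$ times the identity on $E_t^\perp$.

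Write $y=y_1+y_2$ with $y_1\in E_t$ and $y_2\perp E_t$. For a neighbor $t'$, the bound $\|Z_{t'}\|\le N$ gives
$$|y^\top Z_{t'}y|\le N\|y_1\|_2^2+2N\|y_1\|_2\|y_2\|_2+\eta\|y_2\|_2^2\le y^\top M_ty .$$
Thus $\pm Z_{t'}\preceq M_t$. Also $\det M_t\le(2\eta)^N\Gamma^d$.

*Interpolation.* For positive definite $M,M'$ and $s\in[0,1]$, the weighted geometric mean is
$$M\#_sM'=M^{1/2}S^sM^{1/2},\qquad S=M^{-1/2}M'M^{-1/2}.$$
It is monotone in both arguments and jointly homogeneous [17]. We use three further properties.

- Its determinant is $(\det M)^{1-s}(\det M')^s$.
- If $M$ and $M'$ have spectra in $[2\eta,2\eta\Gamma]$, then so does the mean, and $M\#_sM'\preceq\Gamma^{|s-s'|}M\#_{s'}M'$.
- If $\pm Z\preceq M$ and $\pm Z\preceq M'$, then $\pm Z\preceq M\#_sM'$.

For the third property, put $Z'=M^{-1/2}ZM^{-1/2}$. The analytic function $z\mapsto S^{-z/2}Z'S^{-z/2}$ has norm at most one on the lines $\mathrm{Re}\,z=0$ and $\mathrm{Re}\,z=1$. The three-lines theorem gives the same bound at $z=s$.

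Extend $M_t$ from the grid to a continuous function $M(t)$ on $\mathcal T$, by interpolating with these means along coordinate $1$, then coordinate $2$, and so on. Let $[t]$ be a grid point nearest to $t$ in each coordinate. It is a neighbor of every corner of a cell containing $t$. The properties above therefore give, for all $t,t'\in\mathcal T$,
$$Z_{[t]}\preceq M(t),\qquad\det M(t)\le(2\eta)^N\Gamma^d,\qquad M(t)\preceq\Gamma^{\|t-t'\|_1/h}M(t').\tag{12}$$

*A covering property.* Fix $x\in\{1\}\times[-1/2,1/2]^{N-1}$. We claim that some $t$ has $x^\top M(t)^{-1}x\le2$. Define
$$y(t)=\frac{M(t)^{-1}x}{x^\top M(t)^{-1}x}.$$
Apply Brouwer's theorem to the map that sends each $t_i$, $i\ge1$, to $t_i+y_i(t)$ clipped to $[-1,1]$. At a fixed point $t$, with $y=y(t)$, we have $t_i=\mathrm{sign}(y_i)$ whenever $i\ge1$ and $y_i\ne0$.

Let $a=\sum_{i\ge1}|y_i|$. Since $\langle y,x\rangle=1$, we have $|y_0-1|\le a/2$. It follows that
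$$\langle y,t\rangle=y_0+a\ge1+a/2,\qquad\|y\|_1\le3\langle y,t\rangle.$$
On the support of $y$, we have $[t]_i=t_i\in\{\pm1\}$. By (12) and (a),
$$\frac1{x^\top M(t)^{-1}x}=y^\top M(t)y\ge y^\top Z_{[t]}y\ge\langle y,t\rangle^2-\frac{\|y\|_1^2}{32}\ge\frac12 .$$
This proves the claim.

*Volume.* Put $J=\lceil(N-1)\log\Gamma\rceil\le N\log\Gamma$. Divide $\mathcal T$ into $(LJ)^{N-1}$ cubes of side $h/J$, and choose a point $t'$ in each. By (12), $M(t)\preceq eM(t')$ throughout that cube.

The ellipsoids $\{x:x^\top M(t')^{-1}x\le2e\}$ therefore cover $\{1\}\times[-1/2,1/2]^{N-1}$. They also cover the pyramid joining this set to the origin, which has volume $1/N$. Each ellipsoid has volume at most $(16e\eta)^{N/2}\Gamma^{d/2}$. Hence
$$\frac1N\le(LJ)^{N}(16e\eta)^{N/2}(N/\eta)^d .$$
Taking $N$-th roots, and using $N^{1/N}\le2$ and $J\le2N\log(N/\eta)$, gives (3). ∎
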